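# Secret Memory in Differentially Private Distributed Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** The differentially private consensus+innovations (DP-CI) algorithm keeps no secret from one iteration to the next, and its error carries a factor $\varepsilon^{-2}$. This paper asks how accuracy improves when agent $i$ may keep a secret register with $M_i$ states. The noise is Gaussian, the regressors are bounded, jointly observable and have uniform time averages, and each single measurement is protected. Time tends to infinity first, and then $\varepsilon\to0$. When privacy must also hold against an adversary who has seen an earlier state of the registers, we determine the exact optimal error constant, except at the critical sizes $M_i\asymp\varepsilon^{-k}$, $k=1,2,\dots$. The answer is a staircase. Each complete unit of $\log_2(1/\varepsilon)$ bits lets an agent deliver one direction of its Fisher information, and an incomplete unit is worth nothing in the limit. Under ordinary differential privacy, we show that the number of units needed to reach the Cramér–Rao bound is, to first order, the rank of the agent's average information matrix.

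**Keywords** Differential privacy, distributed parameter estimation, finite memory, optimal transport.

## 1 Introduction

A sensor network can estimate a parameter that no single sensor observes completely. If messages are unrestricted, communication between neighbors gives every sensor the asymptotic accuracy of a fusion center [2]. The messages, however, expose the measurements.

Wang, Tan and Zhang [1] address this with the DP-CI algorithm. Each iteration is $\varepsilon$-differentially private, and the best of their mean-square error bounds is $O(\varepsilon^{-2}t^{-1})$. Their algorithm has a distinctive feature: an agent continues from the noisy estimate that it broadcast, and discards the exact one. After each iteration, an eavesdropper therefore knows everything that the agent remembers. How much must an agent be able to remember in secret in order to do better?

The two extreme cases are well studied. Without secret memory every measurement is privatized separately, and the factor $\varepsilon^{-2}$ is the usual price of local privacy [3]. With unlimited secret memory, privacy can be asymptotically free [4]. Pan-privacy [5, 6] limits what the memory reveals to an intruder, but not its size. The privacy-preserving Cramér–Rao bound of [7] concerns a Fisher-information notion of privacy and has no memory constraint.

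Space lower bounds for private algorithms were obtained in [8] under cryptographic assumptions, and in [9] for user-level privacy on worst-case streams. Non-private inference with few states is surveyed in [10]. Recent results include bounds for the coin problem [11, 12] and the minimax rate for a Gaussian mean [13]. These works charge for all memory. Here the entire public transcript can be reread for free, so without privacy no memory would be needed at all. To our knowledge, the tradeoff between secret memory and asymptotic efficiency has not been determined before.

The contributions are as follows. All of them assume A1)–A4) below and concern the limit $\varepsilon\to0$ of the asymptotic error constant.

1) We give a pan-private algorithm in which agent $i$ keeps $k_i$ modular counters. If $M_i\varepsilon^{k_i}\to\infty$, its error constant is asymptotically at most the value $v(k)$ of an explicit convex program.

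2) We prove that $v(k)$ cannot be improved as long as $M_i\varepsilon^{k_i+1}\to0$. This holds for every interactive algorithm that remains private when an earlier state of the registers is disclosed. The main tool is a variance inequality for finite-state processes, proved by optimal transport.

3) Under ordinary differential privacy, we prove that reaching the Cramér–Rao bound takes $(r_i-o(1))\log_2(1/\varepsilon)$ bits at agent $i$, where $r_i$ is the rank of its average information matrix. This matches 1). If every agent has $o(\log(1/\varepsilon))$ bits, the error constant diverges.

## 2 Preliminaries

### 2.1 Notations

For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. We write $A^+$ for the pseudoinverse, and set $\operatorname{tr}A^{-1}=\infty$ for singular $A\ge0$. The norm $\|\cdot\|$ is Euclidean or spectral, and floors of vectors are taken coordinatewise. Entropy and mutual information, in nats, are $\mathsf H$ and $\mathsf I$. Constants $C$ may change between lines. They never depend on $\varepsilon$, the memory, the horizon or the algorithm. Throughout, $0<\varepsilon\le1$.

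### 2.2 Graph Theory

Agents $1,\dots,N$ communicate over an undirected graph $\mathcal G$. If $\mathcal G$ is connected, a message can be relayed to every agent within $N-1$ steps, at no cost in privacy.

We also use the global Markov property of directed acyclic graphs [15]. Suppose that finitely many random variables are generated in order, each from its parents and fresh randomness. Join every variable to its parents, and join any two parents of a common variable. If a set of variables separates two other sets in this undirected graph, then those two sets are conditionally independent given the first.

## 3 Problem Formulation

### 3.1 Observation Model

As in [1], agent $i$ observes
$$y_i(t)=H_i(t)\theta+\omega_i(t)\in\mathbb R^{m_i},\qquad t=1,2,\dots,$$
where $\theta\in\mathbb R^n$ is unknown and the matrices $H_i(t)$ are deterministic and known. We assume the following.

A1) $\mathcal G$ is connected.

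A2) There are $\eta_0,\gamma_0>0$ with $\eta_0I\le\sum_iH_i^{\rm T}(t)H_i(t)\le\gamma_0I$ for all $t$.

A3) The $\omega_i(t)$ are independent standard Gaussian vectors.

A4) For each $i$, $L^{-1}\sum_{t=u+1}^{u+L}H_i^{\rm T}(t)H_i(t)\to G_i$ as $L\to\infty$, uniformly in $u$.

Assumptions A1) and A2) come from [1]. Assumption A4) covers constant, periodic and almost periodic regressors.

Put $G=\sum_iG_i$ and $r_i=\operatorname{rank}G_i$, and factor $G_i=R_iR_i^{\rm T}$ with $R_i\in\mathbb R^{n\times r_i}$. For $\kappa\in[0,\infty)^N$ define
$$v(\kappa)=\min\Big\{\operatorname{tr}\Big(\sum_iR_iP_iR_i^{\rm T}\Big)^{-1}:\ 0\le P_i\le I_{r_i},\ \operatorname{tr}P_i\le\kappa_i\Big\}.\tag{1}$$
The function $v$ is nonincreasing and, by compactness, lower semicontinuous. It is at least the Cramér–Rao constant $\operatorname{tr}G^{-1}$, with equality exactly when $\kappa_i\ge r_i$ for all $i$.

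### 3.2 Secret Memory and Differential Privacy

**Definition 3.1** (Memory) In an algorithm with memory $M=(M_1,\dots,M_N)$, agent $i$ has a register $s_i(t)\in\{1,\dots,M_i\}$, with $s_i(0)=1$. At time $t$ it generates $s_i(t)$ and a message $z_i(t)$ from
$$s_i(t-1),\qquad y_i(t),\qquad Z(t-1)$$
and fresh independent randomness. Here $Z(t)$ is the transcript of all messages up to time $t$. The rules may depend on $t$, and messages may lie in any standard Borel space. The estimates $x_i(t)$ are functions of $Z(t)$.

Fix $\delta>0$. Two measurement sequences are *adjacent at time $t$* if they differ only in one vector $y_i(t)$, by at most $\delta$ in the 1-norm. Write $s(u)=(s_1(u),\dots,s_N(u))$.

**Definition 3.2** (Privacy) Consider the requirement that
$$\mathbb P_y\{W\in E\}\le e^\varepsilon\,\mathbb P_{y'}\{W\in E\}$$
for all $t$, all $y,y'$ adjacent at time $t$, and all events $E$. An algorithm is

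- *$\varepsilon$-DP* if this holds for $W=Z(\infty)$;
- *state-wise $\varepsilon$-DP* if it holds for $W=(s(u),Z(\infty))$, for each $u<t$;
- *$\varepsilon$-pan-private* [5] if it holds for $W=(s(u),Z(\infty))$, for each $u$.

**Remark 3.3** Each notion implies the preceding one. Changing $T$ measurements costs $T\varepsilon$, as in Theorem 4.15 of [1]. The usual sensitivity proof, which relies only on fresh noise added to messages from time $t$ onward, gives state-wise privacy. What the state-wise notion excludes is protection by a key already stored in the register. The DP-CI algorithm has $M_i=1$, and then the three notions coincide.

**Objective.** Define the error constant of an algorithm $\mathcal A$ by
$$\mathcal R(\mathcal A)=\limsup_{t\to\infty}\ t\sup_{\|\theta\|\le1}\max_i\mathbb E_\theta\|x_i(t)-\theta\|^2 .$$
We seek its smallest value for given memory and small $\varepsilon$.

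## 4 The Modular Counter Algorithm and Its Optimality

Fix integers $0\le k_i\le r_i$ with $v(k)<\infty$. Choose minimizers $P_i$ in (1), enlarged if necessary so that $\operatorname{tr}P_i=k_i$, and put $K=\sum_iR_iP_iR_i^{\rm T}$. The eigenvalue vector of $P_i$ is a convex combination of 0–1 vectors with $k_i$ ones. Hence there is a random $r_i\times k_i$ matrix $O$, with orthonormal columns and finitely many values, such that $\mathbb E[OO^{\rm T}]=P_i$.

Set
$$b=\min_{i:\,k_i\ge1}\lfloor M_i^{1/k_i}\rfloor,\qquad \lambda=b\varepsilon,\qquad w=\lceil\lambda^{1/2}\varepsilon^{-2}\rceil,\qquad h=\lambda^{-1/4},\qquad \alpha=\frac{2\pi}{bh}.$$
We assume $\lambda\ge1$ and $w\ge N$. Time is divided into frames of length $w+1$. In frame $j$, agent $i$ proceeds as follows, using a public preliminary estimate $\check\theta_j$. An agent with $k_i=0$ only sends pilot messages and relays.

**Accumulation** The agent draws and announces a copy of $O$, and sets $F=O^{\rm T}R_i^+$. Its register holds an element of $(\mathbb Z/b\mathbb Z)^{k_i}$, initialized to $\nu\bmod b$, where
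$$\mathbb P\{\nu=a\}\propto e^{-\varepsilon\|a\|_1/\Delta}\quad(a\in\mathbb Z^{k_i}),\qquad \Delta=\big(\delta\sqrt{k_i\gamma_0}\,\|R_i^+\|+k_i\big)/h .$$
At each of the first $w$ times of the frame, it announces a uniform vector $d(t)\in[0,1]^{k_i}$ and adds to the register
$$\big\lfloor h^{-1}FH_i^{\rm T}(t)\big(y_i(t)-H_i(t)\check\theta_j\big)+d(t)\big\rfloor .\tag{2}$$

**Message passing** After the $w$-th addition, the agent adds a fresh copy $\nu'$ of $\nu$, broadcasts the result $z$ modulo $b$, and clears the register.

At the last time $t$ of the frame it sends a pilot message: $H_i^{\rm T}(t)y_i(t)$ plus independent Laplace noises of scale $\delta\sqrt{n\gamma_0}/\varepsilon$. The estimate $\check\theta_j$ is the sum of all pilot messages of frames $1,\dots,j-2$, multiplied by the inverse of the corresponding sum of the $H_i^{\rm T}H_i$. Set $\check\theta_1=\check\theta_2=0$.

**Estimation update** Let $\Gamma_{ij}$ be the sum of $H_i^{\rm T}(t)H_i(t)$ over the $w$ accumulation times, and let $e_j=\theta-\check\theta_j$. For every real $x$ and uniform $d$, the dithering error $\lfloor x+d\rfloor-d+\frac12-x$ is uniform on $[-\frac12,\frac12]$ (see [14]). Consequently
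$$X:=h\Big(z-\sum_t\big(d(t)-\tfrac12\mathbf 1\big)\Big)\equiv F\Gamma_{ij}e_j+\mathcal N\pmod{bh}.\tag{3}$$
Given $F$, the vector $\mathcal N$ is the sum of three independent terms:

- a $N(0,F\Gamma_{ij}F^{\rm T})$ vector;
- a sum of $w$ independent uniform vectors on $[-h/2,h/2]^{k_i}$;
- the vector $h(\nu+\nu')$.

Its law is symmetric, known, and independent of $e_j$. Define
$$Y_l=\frac{\sin(\alpha X_l)}{\alpha\,\mathbb E[\cos(\alpha\mathcal N_l)\mid F]},\qquad \zeta_{ij}=\frac1w\Gamma_{ij}F^{\rm T}Y,\qquad K_{ij}=\frac1w\Gamma_{ij}\,\mathbb E[F^{\rm T}F]\,\Gamma_{ij},$$
with $\zeta_{ij}=0$ and $K_{ij}=0$ if $k_i=0$. During frame $J+2$, every agent outputs
$$\hat\theta_J=\Big(\sum_{j\le J}\sum_iK_{ij}\Big)^{-1}\sum_{j\le J}\sum_i\big(\zeta_{ij}+K_{ij}\check\theta_j\big).\tag{4}$$
The proof of Theorem 4.2 shows that the denominators are nonzero and the inverse exists for small $\varepsilon$. By A1), the delay of one frame suffices to relay everything needed.

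### 4.1 Privacy Analysis

**Theorem 4.1** *Under A2), the modular counter algorithm has memory at most $M$ and is $\varepsilon$-pan-private.*

*Proof* The register has $b^{k_i}\le M_i$ states, and everything else that is retained is public.

Suppose that $y_i(t)$ changes and that the registers are disclosed at time $u$. If $t$ is a pilot time, one message is shifted by at most $\delta\sqrt{n\gamma_0}$ in the 1-norm. Shifting its Laplace noise oppositely restores the whole view, and changes the noise density by a factor of at most $e^\varepsilon$.

Otherwise, fix the earlier frames and the announced random numbers. One term (2) changes by an integer vector $a$ with $\|a\|_1\le\Delta$. If $u\ge t$ and $u$ lies in the same accumulation period, replace $\nu$ by $\nu-a$. In all other cases, replace $\nu'$ by $\nu'-a$. This restores $s(u)$ and $z$, and hence all later messages. It changes the probability of the noise by a factor of at most $e^\varepsilon$. ∎

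### 4.2 Convergence Analysis

**Theorem 4.2** *Suppose that A1)–A4) hold and $v(k)<\infty$. Let $\varepsilon\to0$, with $M_i\varepsilon^{k_i}\to\infty$ whenever $k_i\ge1$. Then the modular counter algorithm satisfies $\mathcal R\le v(k)+o(1)$.*

*Proof* Here $o(1)$ refers to $\varepsilon\to0$, uniformly in the frame. Constants in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$ and $M$, but not on the frame or on $\theta$ in the unit ball.

Since $\lambda\to\infty$, we have
$$h\to0,\qquad w\varepsilon^2\to\infty,\qquad \alpha^2w\to0 .$$
Also $FG_iF^{\rm T}=I$, and $h\nu$ has $L^4$ norm at most $C/\varepsilon$. By A4), conditionally on $F$,
$$\operatorname{Cov}\mathcal N=w(I+o(1)),\qquad \mathbb E\|\mathcal N\|^4\le Cw^2,\qquad \mathbb E\cos(\alpha\mathcal N_l)=1-o(1).$$

Condition on $F$ and the earlier frames. By (3) and symmetry,
$$\mathbb EY_l=\alpha^{-1}\sin\big(\alpha(F\Gamma_{ij}e_j)_l\big).$$
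If $e_j=0$, the bound $|\alpha^{-1}\sin(\alpha x)-x|\le\alpha x^2$ shows that $Y-\mathcal N$ has $L^2$ norm $o(\sqrt w)$. For fixed $\varepsilon$, $Y$ is bounded and Lipschitz in $e_j$. Now average over $F$ and use $R_i^+G_i=R_i^{\rm T}$. This gives
$$\begin{aligned}
K_{ij}&=w\big(R_iP_iR_i^{\rm T}+o(1)\big),\\
\mathbb E[\zeta_{ij}\mid\text{earlier frames}]&=K_{ij}e_j+O_\varepsilon(\|e_j\|^2),\\
\mathbb E[\zeta_{ij}\zeta_{ij}^{\rm T}\mid\text{earlier frames}]&=w\big(R_iP_iR_i^{\rm T}+o(1)\big)+O_\varepsilon(\|e_j\|).
\end{aligned}$$

For $j\ge3$, A2) shows that $e_j$ is a matrix of norm $O(1/j)$ times a sum of $O(j)$ independent centered vectors with bounded fourth moments. Thus $\mathbb E\|e_j\|^4=O_\varepsilon(j^{-2})$.

By (4),
$$\hat\theta_J-\theta=\big(Jw(K+o(1))\big)^{-1}\sum_{j\le J}\sum_i(\zeta_{ij}-K_{ij}e_j).$$
The conditional means of the summands have total $L^2$ norm $O_\varepsilon(\ln J)$. The centered summands are orthogonal, and their total covariance is at most $Jw(K+o(1))+O_\varepsilon(\sqrt J)$. Hence
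$$\limsup_{J\to\infty}Jw\sup_{\|\theta\|\le1}\mathbb E\|\hat\theta_J-\theta\|^2\le\operatorname{tr}K^{-1}+o(1).$$
Finally, $t/J\to w+1$ as $t\to\infty$, and $w\to\infty$ as $\varepsilon\to0$. ∎

**Remark 4.3** The construction combines familiar devices: batching, dithering [14], a one-step correction of a preliminary estimate, and noise at both ends of a counter [5]. The substance of the result is that far more memory, used in any way, gives no improvement until there is room for another counter.

### 4.3 Lower Bound under State-Wise Privacy

Consider any algorithm, a parameter $\theta$ and a horizon $T$, and write $Z=Z(T)$. Generate $z_i(t)$ first and $s_i(t)$ second, and form the undirected graph of Subsection 2.2. Removing the messages leaves, for each agent, a separate chain of triangles $\{s_i(t-1),y_i(t),s_i(t)\}$. We therefore have the following property.

(M) Given $Z$, the processes $(s_i(t),y_i(t))_{t\le T}$ of different agents are independent. Given also $s_i(u)$, the parts $t\le u$ and $t>u$ of the process of agent $i$ are independent.

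Define
$$\xi_i(t)=R_i^+H_i^{\rm T}(t)\omega_i(t),\qquad U_i=\sum_{t\le T}\xi_i(t),\qquad J_i=\operatorname{Cov}_\theta\big(\mathbb E_\theta[U_i\mid Z]\big),$$
$$\kappa_i(\mathcal A)=\limsup_{T\to\infty}\sup_{\|\theta\|\le1}\frac{\operatorname{tr}J_i}{T}.$$
The number $\kappa_i(\mathcal A)$ measures how many directions of information agent $i$ delivers. The matrix $J_i$ is nondecreasing in $T$, because $\mathbb E_\theta[U_i\mid Z(T)]$ is a martingale in $T$. By A4), uniformly in $\theta$,
$$J_i\le(T+o(T))I,\qquad \operatorname{tr}J_i=r_iT+o(T)-\mathbb E\operatorname{tr}\operatorname{Cov}(U_i\mid Z).\tag{5}$$

Three lemmas prepare the main theorem. The first is the van Trees argument [16].

**Lemma 4.4** *Under A2)–A4), $\mathcal R(\mathcal A)\ge v(\kappa(\mathcal A))$.*

*Proof* The score of the measurements is $V=\sum_{i,t}H_i^{\rm T}(t)\omega_i(t)$. By A4), $\mathbb E\|V-\sum_iR_iU_i\|^2=o(T)$. For $i\ne l$, property (M) gives
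$$\mathbb E\big[\mathbb E[U_i\mid Z]\,\mathbb E[U_l\mid Z]^{\rm T}\big]=\mathbb E[U_iU_l^{\rm T}]=0.$$
So $\mathbb E_\theta[V\mid Z]$ has mean zero and covariance $\sum_iR_iJ_iR_i^{\rm T}+o(T)$.

Draw $\theta$ from a smooth density $\pi$ that is supported in the unit ball and has finite Fisher information. Let $x$ be the projection of $x_1(T)$ onto that ball, which does not increase the error. Integration by parts in $\theta$ gives
$$\mathbb E\big[(x-\theta)(V+\nabla\ln\pi)^{\rm T}\big]=I.$$
In this identity $V$ can be replaced by $\mathbb E[V\mid\theta,Z]$. The matrix Cauchy–Schwarz inequality then yields
$$T\,\mathbb E\|x-\theta\|^2\ge\operatorname{tr}\Big(\sum_iR_i\frac{\mathbb E_\pi J_i}{T}R_i^{\rm T}+o(1)\Big)^{-1}.$$
By (5), every limit point of $(\mathbb E_\pi J_i/T)_i$ is feasible in (1) for $\kappa(\mathcal A)$. ∎

**Lemma 4.5** *Assume A3), and let $\Omega=(\omega_i(u+1),\dots,\omega_i(u+L))$ have law $\gamma$. Suppose that either*

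*(a) the algorithm is state-wise $\varepsilon$-DP and $W=(s_i(u),Z)$; or*

*(b) the algorithm is $\varepsilon$-DP and $W=(\omega_i(1),\dots,\omega_i(u),Z)$.*

*Then, almost surely, the law of $\Omega$ given $W$ has a density $f$ with respect to $\gamma$ that satisfies $\int(f-1)^2d\gamma\le C_L\varepsilon^2$. The constant depends only on $L,m_i,\delta$.*

*Proof* Let $Q_\Omega$ be the law of $W$ given $\Omega$, and let $Q$ be its unconditional law. Two values $\Omega,\Omega'$ are joined by at most $D=L+\|\Omega-\Omega'\|_1/\delta$ adjacent changes. Hence
$$e^{-\varepsilon D}Q_\Omega\le Q_{\Omega'}\le e^{\varepsilon D}Q_\Omega.$$
Average over $\Omega'\sim\gamma$, using $\mathbb Ee^{\varepsilon D}\le(\mathbb Ee^D)^\varepsilon$ and $\mathbb Ee^{-\varepsilon D}\ge e^{-\varepsilon\mathbb ED}$. We obtain $|\ln(dQ_\Omega/dQ)|\le\varepsilon\ell(\Omega)$, where $\ell(\Omega)=C_L+\|\Omega\|_1/\delta$.

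By Bayes' formula, $f=dQ_\Omega/dQ$. Thus $|f-1|\le\varepsilon e^\ell$, and $e^{2\ell}$ is $\gamma$-integrable. ∎

In case (a), therefore, each noise vector has only a small drift given the transcript and the preceding register. By (5), the transcript is informative only if these small drifts substantially reduce the variance of $U_i$. The next lemma limits the number of directions in which a finite-state process can achieve this.

**Lemma 4.6** *Let $S_0,\dots,S_m$ each take at most $M$ values, and let $X_1,\dots,X_m\in\mathbb R^r$ be square integrable. Suppose that, given $S_j$, the variables with indices greater than $j$ are independent of those with indices at most $j$. Suppose also that, given any value of $S_{j-1}$, the law of $X_j$ has mean of norm at most $\beta>0$ and is within total variation $\tau$ of $N(0,I_r)$. Then, for each integer $0\le k<r$,*
$$\frac1m\operatorname{tr}\operatorname{Cov}\Big(\sum_{j=1}^mX_j\Big)\ge r-k-C_r\Big(\tau^{1/2}+(M\beta^{k+1})^{1/(2k+4)}\Big).$$

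*Proof* Put $d=k+1$ and $\mu_j(s)=\mathbb P\{S_{j-1}=s\}$. Define
$$B_j=\mathbb E\Big[\sum_{l>j}X_l\,\Big|\,S_j\Big],\qquad D_j=B_j-\mathbb E[B_j\mid S_{j-1}].$$
Then $B_m=0$ and
$$B_j=B_{j-1}-\mathbb E[X_j\mid S_{j-1}]+D_j.\tag{6}$$
The process $\sum_{l\le j}X_l+B_j$ is a martingale ending at $\sum_lX_l$. Therefore
$$\operatorname{tr}\operatorname{Cov}\Big(\sum_jX_j\Big)\ge\sum_{j,s}\mu_j(s)\operatorname{tr}\operatorname{Cov}(X_j+D_j\mid S_{j-1}=s).\tag{7}$$

We show that $D_j$ is usually close to a $k$-dimensional subspace. For a set $A$ of $d$ coordinates, let
$$p_{j,s}(a)=\mathbb E\big[|\langle a,D_j\rangle|\mid S_{j-1}=s\big],\qquad \rho^A_j(s)=\min_{a\in\mathbb R^A,\ \|a\|=1}p_{j,s}(a),$$
and put $\rho_j(s)=\max_A\rho_j^A(s)$.

*Step 1: A transport inequality.* Fix $A$, and let $\Upsilon$ be uniform on the cube $[-\frac12,\frac12]^A\subset\mathbb R^r$. Define
$$\Phi_j=\sup\mathbb E\langle B_j,\Upsilon\rangle,$$
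where the supremum is over all couplings of $S_j$ and $\Upsilon$. Clearly $\Phi_0\ge0$ and $\Phi_m=0$.

Take any coupling of $S_{j-1}$ and $\Upsilon$, and condition on a state $s$ of probability $\mu=\mu_j(s)>0$. The conditional density of $\Upsilon$ is at most $1/\mu$. Let $c$ be its coordinatewise median, and let $\varrho=\mathbb E[\|\Upsilon-c\|_\infty\mid s]$. By Markov's inequality, a cube of side $4\varrho$ has conditional probability at least $1/2$. Thus $(4\varrho)^d\ge\mu/2$, and some coordinate $l$ satisfies
$$\mathbb E\big[|\Upsilon_l-c_l|\mid s\big]\ge\frac{\mu^{1/d}}{8d}.$$
The sign $\chi$ of $\Upsilon_l-c_l$ is fair. The vector $a=\mathbb E[\chi\Upsilon\mid s]\in\mathbb R^A$ therefore has norm at least $\mu^{1/d}/(8d)$.

Under the law of $S_j$ given $S_{j-1}=s$, let $\chi'$ be the sign of $\langle a,D_j\rangle-c'$, where $c'$ is a median of $\langle a,D_j\rangle$. Break ties randomly so that $\chi'$ is fair. Since $D_j$ has conditional mean zero,
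$$\mathbb E[\chi'\langle a,D_j\rangle\mid s]=\mathbb E\big[|\langle a,D_j\rangle-c'|\mid s\big]\ge\tfrac12p_{j,s}(a).$$

Now identify $\chi$ with $\chi'$, and make $\Upsilon$ and $S_j$ independent given $(s,\chi)$. This preserves the laws of $(S_{j-1},\Upsilon)$ and of $(S_{j-1},S_j)$. Since $\mathbb E[\Upsilon\mid s,\chi]=\mathbb E[\Upsilon\mid s]+\chi a$, we get
$$\mathbb E[\langle D_j,\Upsilon\rangle\mid s]\ge\frac{\mu^{1/d}\rho_j^A(s)}{16d}.$$
Insert this in (6) and take the supremum over the initial coupling:
$$\Phi_j\ge\Phi_{j-1}-\frac{\sqrt d}{2}\beta+\frac1{16d}\sum_s\mu_j(s)^{1+1/d}\rho_j^A(s).$$
Summing over $j$ and $A$ gives
$$\sum_{j,s}\mu_j(s)^{1+1/d}\rho_j(s)\le C_r\beta m.\tag{8}$$

Let $\eta=(M\beta^d)^{1/(d+1)}$. At each time, the states with $\mu_j(s)<\eta/M$ have total probability at most $\eta$. Applying (8) to the other states gives
$$\frac1m\sum_{j,s}\mu_j(s)\min\{\rho_j(s),1\}\le\eta+C_r\beta(M/\eta)^{1/d}\le C_r\eta.\tag{9}$$

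*Step 2: A subspace on which $D_j$ is small.* Fix $j,s$, and abbreviate $p=p_{j,s}$ and $\rho=\rho_j(s)$. John's ellipsoid theorem, applied modulo the kernel of the seminorm $p$, gives a matrix $\Lambda\ge0$ with
$$\|\Lambda a\|\le p(a)\le\sqrt r\,\|\Lambda a\|.$$
Let $\lambda_1\ge\dots\ge\lambda_r$ be its eigenvalues, and let the rows of $E$ be its first $d$ orthonormal eigenvectors.

By the Cauchy–Binet formula, some $d\times d$ submatrix $E_A$ satisfies $|\det E_A|\ge\binom rd^{-1/2}$. Its singular values are at most one, so each is at least $\binom rd^{-1/2}$. Since $p(a)\ge\lambda_d\|Ea\|$, it follows that $\lambda_d\le C_r\rho$. Each of the last $r-k$ unit eigenvectors $a$ therefore satisfies $p(a)\le C_r\rho$.

*Step 3: Variance in that subspace.* For such an $a$, let $\psi$ denote clipping to $[-q,q]$, with $q\ge1$. Clipping does not increase variance, and a clipped standard Gaussian has variance at least $1-Cq^{-2}$. Conditionally on $s$,
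$$\operatorname{Var}\langle a,X_j+D_j\rangle\ge\operatorname{Var}\psi(\langle a,X_j\rangle)-4q\,p(a)\ge1-Cq^{-2}-C_rq^2(\tau+\rho).$$
Optimizing $q$ gives the lower bound $1-C_r(\tau+\min\{\rho,1\})^{1/2}$, which is trivial if $\tau+\rho\ge1$. Sum this over the $r-k$ eigenvectors and substitute in (7). Jensen's inequality and (9) complete the proof. ∎

**Remark 4.7** The quantity $\Phi_j$ is the maximal correlation functional of optimal transport [19]. Inequality (8) is a discrete relative of Krylov's occupation estimate for diffusions [17]. Its one-dimensional case is close to the spread argument for the overhang problem [18], which suggested the use of a potential here.

**Theorem 4.8** (Staircase) *Suppose that A1)–A4) hold, and fix integers $0\le k_i\le r_i$. Let $\varepsilon\to0$, with*
$$M_i\varepsilon^{k_i}\to\infty\ \text{ if }k_i\ge1,\qquad M_i\varepsilon^{k_i+1}\to0\ \text{ if }k_i<r_i .$$
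*Then the infimum of $\mathcal R(\mathcal A)$ over state-wise $\varepsilon$-DP algorithms with memory $M$ tends to $v(k)\in(0,\infty]$. The same holds for $\varepsilon$-pan-private algorithms.*

*Proof* When $v(k)<\infty$, Theorems 4.1 and 4.2 give the upper bound for both classes. For the lower bound, let $\mathcal A$ be state-wise $\varepsilon$-DP. If $k_i=r_i$, then $\kappa_i(\mathcal A)\le k_i$ by (5).

Suppose that $k_i<r_i$. Fix $L$, take $T=mL$, and put
$$S_j=s_i(jL),\qquad X_j=L^{-1/2}\sum_{(j-1)L<t\le jL}\xi_i(t).$$
By A4), the law of every $X_j$ is within total variation $\tau_L$ of $N(0,I)$, where $\tau_L\to0$ as $L\to\infty$.

Now condition on $Z$. By (M), Lemma 4.5(a) and the Cauchy–Schwarz inequality, the hypotheses of Lemma 4.6 hold almost surely, with $\beta=C_L\varepsilon$ and $\tau=\tau_L+C_L\varepsilon$. Equation (5) and the monotonicity of $J_i$ in $T$ give
$$\kappa_i(\mathcal A)\le k_i+C(\tau_L+C_L\varepsilon)^{1/2}+C_L\big(M_i\varepsilon^{k_i+1}\big)^{1/(2k_i+4)},$$
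uniformly over the algorithms. Let $\varepsilon\to0$ and then $L\to\infty$. Lemma 4.4, together with the monotonicity and lower semicontinuity of $v$, gives the result. ∎

**Remark 4.9** If $M_i=\lceil\varepsilon^{-a_i}\rceil$ with $a_i>0$ not an integer, the theorem applies with $k_i=\min\{\lfloor a_i\rfloor,r_i\}$. An agent can share a counter among several directions over time, which explains why (1) is convex. It cannot use a fraction of a counter. The lower bound allows unlimited real-valued messages, delivered to all agents at every step.

### 4.4 Lower Bounds under Ordinary Differential Privacy

Without state-wise privacy, Lemma 4.5(a) is unavailable, and we do not prove the whole staircase. Two consequences survive. Their proof adds up information over time scales, an idea used for the coin problem in [11]. Here privacy is needed to discount the information stored in the transcript.

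**Theorem 4.10** *Suppose that A1)–A4) hold. Let $\mathcal A_\varepsilon$ be $\varepsilon$-DP algorithms with memory $M(\varepsilon)$, and let $\varepsilon\to0$.*

*(i) If $\mathcal R(\mathcal A_\varepsilon)\to\operatorname{tr}G^{-1}$, then $\liminf\ln M_i/\ln(1/\varepsilon)\ge r_i$ for every $i$.*

*(ii) If $\ln M_i=o(\ln(1/\varepsilon))$ for every $i$, then $\mathcal R(\mathcal A_\varepsilon)\to\infty$.*

*Proof* Fix an agent with $r=r_i\ge1$, a number $D\in(0,r)$, and integers $p,q\ge2$. Let $\phi(x)$ be the largest entropy of a $\mathbb Z^r$-valued vector whose expected 1-norm is at most $x$. This function is finite, increasing and concave, and $\phi(x)\to0$ as $x\to0$. Put
$$c=-r\ln\big(\sqrt{D/r}+1/p\big)-\phi(3r/q).$$
We claim that, along any sequence $\varepsilon\to0$ on which $\kappa_i(\mathcal A_\varepsilon)>r-D$,
$$\liminf\frac{\ln M_i}{\ln(1/\varepsilon)}\ge\frac{c}{\ln(pq)}.\tag{10}$$

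By (5), for each such $\varepsilon$ there are arbitrarily large $T$, with corresponding $\theta$, such that $\mathbb E\operatorname{tr}\operatorname{Cov}(U_i\mid Z)\le DT$. Define
$$B_t=\mathbb E\Big[\sum_{t<u\le T}\xi_i(u)\,\Big|\,s_i(t),Z\Big],\qquad N_t=\sum_{u\le t}\xi_i(u)+B_t .$$
By (M), $N_t$ is a martingale given $Z$, and $\sum_t\mathbb E\|N_t-N_{t-1}\|^2\le DT$. Lemma 4.5(b) with $L=1$ and the chain rule give
$$\mathsf I\big(\omega_i(1),\dots,\omega_i(T);Z\big)\le C\varepsilon^2T.\tag{11}$$

Choose integers $l_0<l_1$, depending on $\varepsilon$, such that
$$l_0\to\infty,\qquad \varepsilon(pq)^{l_1}\to0,\qquad l_1-l_0\sim\frac{\ln(1/\varepsilon)}{\ln(pq)}.$$
Let $\Upsilon$ be independent and uniform on $[0,(pq)^{l_1}]^r$. Set $Z'=(Z,\Upsilon)$ and
$$Y_t^l=\big\lfloor(B_t+\Upsilon)/(pq)^l\big\rfloor.$$
These quantizations are nested, and each takes at most $M_i$ values given $Z'$. Hence
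$$\sum_{l_0<l\le l_1}\mathsf H(Y_t^{l-1}\mid Y_t^l,Z')\le\ln M_i.\tag{12}$$

Fix $l\in(l_0,l_1]$, and define the integer $L$ by $\sqrt L=p(pq)^{l-1}$. Fix an offset $0\le a<L$, and let $t_j=a+jL$, $0\le j\le m$, be all such times in $[0,T]$. Write $\Delta_j$ for the increment from $t_{j-1}$ to $t_j$. Below, $o(1)$ refers to $T\to\infty$ followed by $\varepsilon\to0$, uniformly in $l$ and $a$.

The vectors
$$X_j=L^{-1/2}\sum_{t_{j-1}<t\le t_j}\xi_i(t)=L^{-1/2}(\Delta_jN-\Delta_jB)$$
are independent Gaussians with covariance $I+o(1)$. The root mean square of $X_j+\Delta_jY^{l-1}/p$, with the mean taken also over $j$, is at most $\sqrt D+\sqrt r/p+o(1)$. Write $X=(X_j)_j$ and $\mathbf Y^l=(Y^l_{t_j})_j$. Since Gaussians maximize differential entropy for a given second moment,
$$\mathsf I(X;\mathbf Y^{l-1})\ge m\big[-r\ln(\sqrt{D/r}+1/p)-o(1)\big].\tag{13}$$

By (11) and $\varepsilon^2L\to0$, the left side of (13) is at most
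$$\mathsf I(X;Z')+\mathsf H(\mathbf Y^{l-1}\mid Z')\le o(m)+\mathsf H(\mathbf Y^l\mid Z')+\sum_{j=0}^m\mathsf H(Y_{t_j}^{l-1}\mid Y_{t_j}^l,Z').$$
The uniform shift gives $\mathbb E\|\Delta_jY^l\|_1=\mathbb E\|\Delta_jB\|_1/(q\sqrt L)$. The average of this over $j$ is at most $\sqrt r(\sqrt r+\sqrt D+o(1))/q\le3r/q$. Therefore
$$\mathsf H(\mathbf Y^l\mid Z')\le\ln M_i+m\,\phi(3r/q).$$
Combining these bounds yields
$$\sum_{j=0}^m\mathsf H(Y_{t_j}^{l-1}\mid Y_{t_j}^l,Z')\ge m(c-o(1))-\ln M_i .$$
Sum over $a$ and $l$, compare with (12), divide by $T$, and let $T\to\infty$. We obtain $\ln M_i\ge(l_1-l_0)(c-o(1))$, which proves (10).

For (i), Lemma 4.4 and the equality case after (1) imply $\kappa_i(\mathcal A_\varepsilon)\to r$. Apply (10) with $q=2$ and $D=r/p^2$. Its right side tends to $r$ as $p\to\infty$.

For (ii), every $D<r$ admits $p,q$ with $c>0$. Thus (10) forces $\kappa_i(\mathcal A_\varepsilon)\to0$ for every $i$, and Lemma 4.4 gives $\mathcal R(\mathcal A_\varepsilon)\to\infty$. ∎

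**Remark 4.11** Theorem 4.2 with $k=(r_1,\dots,r_N)$ shows that (i) is sharp. The relevant rank is that of the time average $G_i$. Even a scalar sensor may need $(n-o(1))\log_2(1/\varepsilon)$ secret bits if its regressor varies in time.

## 5 Examples

The following values are computed directly from (1).

First, let $H_i(t)=I_n$, and give every agent $\lceil\varepsilon^{-a}\rceil$ states, where $a>0$ is not an integer. The inequality $\operatorname{tr}K^{-1}\ge n^2/\operatorname{tr}K$ shows that scalar matrices $P_i$ are optimal. The limit in Theorem 4.8 is therefore
$$\frac{n^2}{N\min\{\lfloor a\rfloor,n\}}.$$
For $n=3$ it takes these values.

| Secret bits divided by $\log_2(1/\varepsilon)$ | $0<a<1$ | $1<a<2$ | $2<a<3$ | $a>3$ |
|---|---|---|---|---|
| Optimal limiting error constant | $\infty$ | $9/N$ | $9/(2N)$ | $3/N$ |

Second, take the five regressors simulated in [1], now with standard Gaussian noise:
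$$[1+\sin t,\ 0],\quad[1-\cos t,\ 0],\quad[0,\ 1+\cos t],\quad[1,\ 1-\sin t],\quad[1,\ \tfrac12\sin t].$$
Then $G_1=G_2=\operatorname{diag}(\frac32,0)$, $G_3=\operatorname{diag}(0,\frac32)$, and
$$G_4=\begin{pmatrix}1&1\\1&3/2\end{pmatrix},\qquad G_5=\begin{pmatrix}1&0\\0&1/8\end{pmatrix},\qquad \operatorname{tr}G^{-1}=\frac59 .$$
All five sensors are scalar, yet reaching $5/9$ requires two units of memory at agents 4 and 5, and one at each of the others.

With one unit each, agent 4 can accumulate the second coordinate of its innovation vector, and agent 5 the first. The total information matrix is then $\begin{pmatrix}14/3&1\\1&3\end{pmatrix}$, so
$$\frac59<v(1,1,1,1,1)\le\frac{23}{39}.$$
One counter per agent thus comes within 6.2% of the non-private optimum in the limit.

## 6 Conclusion

The DP-CI algorithm is the zero-memory member of a family of private estimation algorithms. In the Gaussian model A1)–A4), under state-wise privacy or pan-privacy, the best accuracy in this family improves in discrete steps as $\varepsilon\to0$. Each step costs $\log_2(1/\varepsilon)$ secret bits, and the levels are given exactly by (1). Under ordinary differential privacy, the memory needed for the Cramér–Rao bound is the same to first order.

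Two questions remain open: the shape of the transitions at $M_i\asymp\varepsilon^{-k}$, and whether an algorithm that is only $\varepsilon$-DP can use a stored key to improve on the intermediate steps.
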